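\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\dz}[1]{\left\langle#1\right\rangle}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}

\title[Commutators and minimum dwell time]{Which commutators of powers certify stability of switched linear systems under minimum dwell time switching?}
\author{Claude}
\date{Autonomous unpublished manuscript}

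\begin{document}

\begin{abstract}
Suppose that a finite list of relations $A_i^pA_j^q=A_j^qA_i^p$ is imposed on every pair among $N\geq2$ Schur stable matrices. We determine the lists for which some minimum dwell time guarantees stability of every resulting discrete-time switched system, in every dimension. They are characterized by a divisibility test. If a list passes the test and its exponents are at most $H$, then for fixed $N$ a dwell time of order $H^{3/2}$ suffices, and the exponent $3/2$ is optimal. When $p$ and $q$ range independently over one set, we find the least guaranteed dwell time exactly. For given dimension, norm bound and stability margin, the guarantees persist when the commutators are sufficiently small.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The state of a \emph{switched linear system} is updated at each step by one of several matrices, chosen by a \emph{switching signal}. We study the system
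\begin{equation}\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad t\in\N_0,
\end{equation}
where $A_i\in\R^{d\times d}$ for $i\in\P=\{1,\dots,N\}$, $N\geq2$, and $\sigma:\N_0\to\P$. For $\delta\in\N$, let $\Sd$ be the set of signals with \emph{minimum dwell time} $\delta$: these keep every value that they select, including the first, for at least $\delta$ steps.

\begin{defn}
The system \eqref{e:swsys} is \emph{globally uniformly exponentially stable (GUES) over $\Sd$} if there are $c>0$ and $r\in(0,1)$ such that $\norm{x(t)}\leq cr^t\norm{x_0}$ for all $x_0$, all $t$ and all $\sigma\in\Sd$.
\end{defn}

Commuting Schur stable matrices give stability under arbitrary switching \cite{NB}, and so do Schur stable matrices with sufficiently small commutators \cite{ABL}; see \cite{Lib} for the history of the subject. To take advantage of a dwell time, Kundu \cite{Kundu} proposed conditions on the commutators of powers,
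\[
E_{ij}^{p,q}=A_i^pA_j^q-A_j^qA_i^p,
\]
with $p,q\in\{1,\delta\}$. The same commutators are used in \cite{KC}. This leaves open which exponents can work at all, and what dwell time a given choice of exponents needs. The choice is delicate: we show in Example \ref{ex:kundu} that \cite[Theorem 1]{Kundu} fails as stated.

\begin{defn}
A \emph{pattern} is a finite nonempty set $\E\subset\N^2$ that contains $(q,p)$ whenever it contains $(p,q)$. Its elements are called \emph{bricks}, and $H$ denotes the largest exponent in it. A family $A_1,\dots,A_N$ \emph{satisfies} $\E$ if $E_{ij}^{p,q}=0$ for all $i,j\in\P$ and $(p,q)\in\E$. The \emph{certified dwell time} $\delta_N(\E)$ is the least $\delta$ such that every family of $N$ Schur stable matrices that satisfies $\E$, in any dimension, is GUES over $\Sd$. If there is no such $\delta$, then $\delta_N(\E)=\infty$.
\end{defn}

The symmetry of a pattern is no restriction, because $E_{ij}^{q,p}=-E_{ji}^{p,q}$. We address the following problem.

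\begin{prob}\label{prob:main}
Find all patterns with $\delta_N(\E)<\infty$. For fixed $N$, find how large $\delta_N(\E)$ can be for these patterns, in terms of $H$.
\end{prob}

Problem \ref{prob:main} is a dwell time counterpart of the question answered by Agrachev and Liberzon \cite{AL}, who found the Lie algebras that force stability under arbitrary switching in continuous time.

Call $\E$ \emph{obstructed} if there are primes $\ell,\ell'$, possibly equal, such that every $(p,q)\in\E$ has $\ell\mid p$ or $\ell'\mid q$. Theorem \ref{t:main} shows that $\delta_N(\E)$ is finite exactly for the unobstructed patterns, and that for fixed $N$ its worst value has order $H^{3/2}$. Theorem \ref{t:product} computes $\delta_N(\E)$ for every pattern of the form $F\times F$. In particular, the exponents $p,q\in\{\delta,\delta+1\}$ certify precisely the dwell time $\delta$. Corollary \ref{c:robust} extends the guarantees to small commutators.

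The closest combinatorial results concern tilings. Divisibility conditions of the above kind govern the tiling of large rectangles by bricks \cite{Barnes,Reid,LR}, and a tiling yields a relation between boundary words \cite{CL}. The finiteness criterion is natural from that point of view. Tilings cannot give the order $H^{3/2}$, however. For odd $h$, the squares of sides $h,h+1,h+2$ form an unobstructed pattern, and yet some integers of order $h^2$ are not even sums of these sides. Our main tool is a rearrangement procedure that uses the relations in both directions (Lemma \ref{l:three}).

In \S\ref{s:prelims} we translate the problem into one about words. The theorems are stated and proved in \S\ref{s:results}, followed by remarks and examples. Open questions appear in \S\ref{s:concln}.

\section{Preliminaries}\label{s:prelims}

Fix a pattern $\E$ and consider words in two letters $a,b$. An \emph{exchange} replaces a factor $a^pb^q$ by $b^qa^p$, or conversely, where $(p,q)\in\E$. Words joined by a sequence of exchanges are \emph{equivalent}, written $u\sim v$. We say that $u$ and $v$ \emph{commute} if $uv\sim vu$. If a family satisfies $\E$, then substituting $A_i,A_j$ for $a,b$ turns equivalent words into equal matrices. A \emph{run} is a maximal factor made of one letter. We write $\wedge$ for the greatest common divisor and $\vee$ for the least common multiple. Each of these operations distributes over the other.

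For a finite set $F\subset\N$, let $\widehat F$ be the set of $n\in\N$ such that one can walk from $0$ to $n$ by steps $\pm p$, $p\in F$, without leaving $[0,n]$. The next lemma is a form of the argument behind the periodicity theorem of Fine and Wilf \cite{FW}.

\begin{lemma}\label{l:walk}
A word that commutes with $a^p$ for all $p\in F$ commutes with $a^n$ for all $n\in\widehat F$. The set $\widehat F$ contains every multiple of $\gcd F$ that is at least $2\max F$.
\end{lemma}

\begin{proof}
If $u$ is such a word, then the class of $a^tua^{n-t}$ does not change as $t$ follows the walk. For the second claim, write $n$ as a sum of terms $\pm p$. While terms of both signs remain, take a positive one if the current position is at most $n/2$, and a negative one otherwise. The remaining terms lead monotonically to $n$.
\end{proof}

Let $[g,h]_{K,L}$ be the statement that $a^m$ and $b^n$ commute for all multiples $m\geq K$ of $g$ and all multiples $n\geq L$ of $h$. Each brick $(p,q)$ gives $[p,q]_{1,1}$. We use three rules, which adapt the gcd--lcm calculus of brick tilings \cite{King}.
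\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item One may replace $g,h$ by multiples, and $K,L$ by larger numbers.
\item $[g,h]_{K,L}$ is equivalent to $[h,g]_{L,K}$.
\item If $[g_k,h]_{K,L}$ holds for finitely many numbers $g_k\leq K$, then $[\bigwedge_kg_k,h]_{6K,L}$ holds. The same is true in the second coordinate.
\end{enumerate}
To prove (R3), apply Lemma \ref{l:walk} to the word $b^n$ and a set containing two consecutive multiples of each $g_k$ in $[K,3K]$.

For a prime $\ell$, let $\E_\ell=\{(p,q)\in\E:\ell\nmid q\}$, and let $h_\ell$ be the largest divisor of $h$ that is prime to $\ell$. A pattern is unobstructed exactly when
\begin{equation}\label{e:unobs}
\gcd\{p:(p,q)\in\E_\ell\}=1\quad\text{for every prime }\ell.
\end{equation}

\begin{lemma}\label{l:finish}
Let $\E$ be unobstructed. If $[g,h]_{K,L}$ holds with $gH\leq K$ and $\max\{h,H\}\leq L$, then $[1,1]_{216K,216L}$ holds. In particular,
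\begin{equation}\label{e:crude}
a^mb^n\sim b^na^m\quad\text{for all }m\geq216H^2\text{ and }n\geq216H.
\end{equation}
\end{lemma}

\begin{proof}
For $(p,q)\in\E_\ell$ we have both $[g\vee p,h]_{K,L}$ and $[g\vee p,q]_{K,L}$. Since $h\wedge q$ divides $h_\ell$, we get $[g\vee p,h_\ell]_{K,6L}$. The numbers $g\vee p$ are at most $K$, and their gcd is $g$ by \eqref{e:unobs}. Hence $[g,h_\ell]_{6K,6L}$ holds. Taking the gcd over the primes $\ell\mid h$ gives $[g,1]_{6K,36L}$. Now apply (R2) and repeat the argument. For \eqref{e:crude}, start from any brick with $K=H^2$ and $L=H$.
\end{proof}

Our last tool produces unstable systems. Let $\Gamma_n$ be the set of numbers $\gamma$ such that some word equivalent to $a^nb^n$ has exactly $n-\gamma$ letters before its first $b$.

\begin{lemma}\label{l:wall}
If $n\notin\Gamma_n+\Gamma_n$, then some family of $N$ nilpotent matrices satisfies $\E$ and has $A_1^nA_2^n$ of spectral radius greater than $1$. Consequently $\delta_N(\E)>n$.
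\end{lemma}

\begin{proof}
Since $0\in\Gamma_n$, we have $n\notin\Gamma_n$. Reversing words and interchanging the letters preserves $\sim$ and fixes $a^nb^n$. So every word equivalent to $a^nb^n$ has the form $a^{n-\gamma}c\,b^{n-\gamma'}$, where $\gamma,\gamma'\in\Gamma_n$ and the two displayed powers are nonempty runs. Call $c$ a \emph{core} of $a^nb^n$. Its letter counts are $\abs{c}_a=\gamma$ and $\abs{c}_b=\gamma'$. Define the cores of $b^na^n$ by interchanging the letters.

Let $x_k=a$ for even $k$ and $x_k=b$ for odd $k$. Let $\Omega$ be the set of bi-infinite words
\[
\cdots x_k^{s_k}\,c_k\,x_{k+1}^{s_{k+1}}\,c_{k+1}\cdots,
\qquad s_k=n-\abs{c_{k-1}}_{x_k}-\abs{c_k}_{x_k}\geq0,
\]
where $c_k$ is a core of $x_k^nx_{k+1}^n$. The hypothesis forces $s_k\geq1$, so each $x_k^{s_k}$ is a run. All runs in $\Omega$ have length at most $n$, and $\Omega$ contains the periodic word with period $a^nb^n$.

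The set $\Omega$ is closed under exchanges. Indeed, an exchanged factor lies in two consecutive runs, and hence in some $x_k^{s_k}c_kx_{k+1}^{s_{k+1}}$. Pad this word with $\abs{c_{k-1}}_{x_k}$ letters $x_k$ on the left and $\abs{c_{k+1}}_{x_{k+1}}$ letters $x_{k+1}$ on the right. The padded word is equivalent to $x_k^nx_{k+1}^n$, so the exchange replaces $c_k$ by another core. It does not touch the padding, so the new $s_k$ and $s_{k+1}$ are nonnegative.

The set $\mathcal L$ of finite factors of $\Omega$ is therefore a union of equivalence classes. There are finitely many cores, and only consecutive ones constrain each other, so $\mathcal L$ is a regular language. Thus there are finitely many sets $\mathcal L_u=\{v:uv\in\mathcal L\}$ with $u\in\mathcal L$. Take them as a basis of a space of row vectors. Let $A$ send $\mathcal L_u$ to $\mathcal L_{ua}$ if $ua\in\mathcal L$, and to $0$ otherwise. Define $B$ in the same way from $b$. Equivalent words then give equal matrices, $A^{n+1}=B^{n+1}=0$, and $A^nB^n$ is not nilpotent. Being an integer matrix, $A^nB^n$ has spectral radius at least $1$. Take $A_1=2A$, $A_2=2B$ and $A_i=0$ for $i>2$.
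\end{proof}

\section{Results}\label{s:results}

Our first theorem solves Problem \ref{prob:main}.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that the following hold for all $N\geq2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\E$ is obstructed, then $\delta_N(\E)=\infty$. For each $\delta$ there is a counterexample with $d=2$.
\item If $\E$ is unobstructed, then
\[
\delta_N(\E)\leq\min\bigl\{216H^2,\ CH^{3/2}+NH(2+\log_2H)\bigr\}.
\]
\item Let $k\geq2$ be even and $h=k^2-k+1$. The pattern $\E=\{(p,p):p=h,\,h+1,\,h+k\}$ is unobstructed, has $H=k^2+1$, and satisfies $\delta_N(\E)\geq(k-1)h$.
\end{enumerate}
Hence, for fixed $N$, the largest finite value of $\delta_N(\E)$ among patterns with exponents at most $H$ has order $H^{3/2}$ as $H\to\infty$.
\end{theorem}

The proof rests on three lemmas. Put $T=2H^{3/2}$. We write $[g,h]$ without subscripts when both thresholds can be taken to be an absolute constant times $T$. Every derivation below nests (R3) and Lemma \ref{l:finish} a bounded number of times, so the constants do remain absolute. Call two bricks $(p,q)$ and $(p',q')$ \emph{close} if $p\vee p'\leq T$ or $q\vee q'\leq T$.

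\begin{lemma}\label{l:three}
Let $(p_i,q_i)$, $i=1,2,3$, be bricks, no two of which are close. Put
\[
p^*=\bigvee_{i<j}(p_i\wedge p_j)=\bigwedge_{i<j}(p_i\vee p_j),
\]
and define $q^*$ likewise. Then $[p^*,q^*]$ holds, and $p^*\vee p_i\leq T$ and $q^*\vee q_i\leq T$ for each $i$.
\end{lemma}

\begin{proof}
We cut $b^n$ into many short pieces and carry them across $a^m$. Two neighbouring groups of pieces can trade displacement when certain phases attached to them nearly agree. With enough pieces, a full turn of one phase difference can be compensated by small changes in all the others.

\emph{A. Short relations.} Let $\lambda$ be the least value of $\max_i\abs{X_i}$ over nonzero integer triples with $p_i\mid X_i$ and $X_1+X_2+X_3=0$. These triples correspond to the nonzero points of the lattice
\[
\Lambda=\{(\xi,\eta)\in p_1\Z\times p_2\Z:\ p_3\mid\xi+\eta\},
\]
whose determinant $D$ is at most $H^3=T^2/4$. The hexagon $\abs\xi,\abs\eta,\abs{\xi+\eta}\leq T$ has area $3T^2>4D$, so $\lambda\leq T$ by Minkowski's convex body theorem. A minimal triple has no zero entry, since otherwise two of the bricks would be close. In particular, $p_i\leq\lambda$.

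Define $\mu$ in the same way from the $q_i$. By (R2) we may assume that $\mu\leq\lambda$. Number the bricks so that a minimal triple for the $q_i$ is $(Q_1,Q_2,-\mu)$ with $Q_1,Q_2>0$, and use this numbering for $\Lambda$ too. Let $(X,Y,-Z)$ be a minimal triple for the $p_i$. Put
\[
g=X\wedge Y,\qquad h=Q_1\wedge Q_2,\qquad\theta=\frac{XY}{D},\qquad\kappa=\frac{\lambda T}{D}.
\]
Let $R$ be either $\lceil T/\lambda\rceil+2$ or $\lceil T/\lambda\rceil+3$, and put $n=R\mu+Q_1$. Since $\kappa\geq4\lambda/T$, we have
\begin{equation}\label{e:sizes}
0<\abs\theta\leq\kappa,\qquad\frac{2}{R-2}\leq\kappa,\qquad(2R+1)\lambda\leq11T,\qquad n\leq6T.
\end{equation}

Write $\dz{\cdot}$ for the distance to the nearest integer. We need the following fact.
\begin{itemize}
\item[($*$)] If $k\in\Z$ and $\dz{k\theta}\leq20\kappa$, then $kX\equiv\xi+\eta\pmod{p_3}$ for some $\xi\in p_1\Z$ and $\eta\in p_2\Z$ with $\abs\xi,\abs\eta\leq30T$.
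\end{itemize}
The vector $v=(X,Y)$ is primitive in $\Lambda$, so $\det(\cdot,v)$ maps $\Lambda$ onto $D\Z$. Also $\det((kX,0),v)=k\theta D$. By subtracting a point of $\Lambda$ from $(kX,0)$ we obtain a vector $w$ with $\abs{\det(w,v)}\leq20\kappa D=20\lambda T$. As $\lambda/\sqrt2\leq\norm v\leq\sqrt2\lambda$, the distance from $w$ to the line $\R v$ is at most $29T$. Subtracting an integer multiple of $v$ brings the length of $w$ down to at most $30T$. This proves ($*$).

Fix a multiple $m\geq200T$ of $g$. Steps B--E show that $a^m$ commutes with $b^n$.

\emph{B. Particles.} Put $U=b^{Q_1}$ and $V=b^{Q_2}$, so that $b^n=(UV)^RU$. Insert these $2R+1$ \emph{particles}, in this order, into $a^m$. The \emph{position} of a particle is the number of letters $a$ to its left. As long as the order is kept, exchanges let a particle $U$ move by $\pm p_1$ and a particle $V$ by $\pm p_2$. Two neighbours at the same position can move together by $\pm p_3$, because $UV=VU=b^\mu$.

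The \emph{residue} of a particle is its position modulo $p_1$ for $U$, and modulo $p_2$ for $V$. Pushing the particles one after another as far left as possible gives a word that depends only on the residues. So words with the same residues are equivalent. By \eqref{e:sizes}, particles with arbitrary residues can be packed in $[0,11T]$, and likewise in $[m-11T,m]$. We can therefore clear the window $W=[11T,m-11T]$ for any two neighbours, and we obtain the following move.
\begin{itemize}
\item[($**$)] If the residues of two neighbours both contain $s\in W$, then they may be replaced by the residues of any $s'\in W$ with $s'\equiv s\pmod{p_3}$.
\end{itemize}
Group the first $2R$ particles into $R$ consecutive \emph{pairs} $UV$. A pair has \emph{charge} $k\in\Z$ if both of its residues contain a point $s\in W$ with $s\equiv kX\pmod{p_3}$. By ($**$), a vector of charges $(k_1,\dots,k_R)$ and a residue for the last particle determine one equivalence class. Different vectors may describe the same class.

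\emph{C. Transferring and feeding charge.} Suppose that $\dz{\theta(k_{j+1}-k_j)}\leq20\kappa$. Represent pair $j+1$ by a point $t'$ within $T$ of $m/2$. By ($*$), we can represent pair $j$ by $t=t'-\xi-\eta$. The point $s=t+\eta=t'-\xi$ lies in the residue of the $V$ of pair $j$ and in that of the $U$ of pair $j+1$. Move these two particles to $s\pm Z$. Both residues of pair $j$ now contain $t\pm X$. Both residues of pair $j+1$ contain $t'\pm Y$, which is congruent to $t'\mp X$ modulo $p_3$. All of these points are within $62T$ of $m/2$, and so lie in $W$. We have made the \emph{transfer}
\[
(k_j,k_{j+1})\longmapsto(k_j\pm1,\,k_{j+1}\mp1).
\]

Next suppose that the last particle has residue $\nu Y$, with $\nu\in\Z$. Choose $\nu'\in\Z$ such that $t'=\nu Y+\nu'X$ is within $T$ of $m/2$, and put $k^*=\nu'-\nu$. Then $t'$ lies in that residue, and $t'\equiv k^*X\pmod{p_3}$. If $\dz{\theta(k^*-k_R)}\leq20\kappa$, the same operation increases $k_R$ by $1$ and changes the last residue to $(\nu+1)Y$. We call this \emph{feeding}.

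\emph{D. Redistributing charge.} Call a vector in $\Z^R$ \emph{level} if $\dz{\theta(k_{j+1}-k_j)}\leq5\kappa$ for all $j<R$. We claim that any two level vectors with the same sum are joined by transfers.

For real vectors with that sum, put $z_0=0$, $z_j=k_1+\dots+k_j$, and
\[
f_j=\theta(k_{j+1}-k_j)=\theta(z_{j+1}-2z_j+z_{j-1}),\qquad1\leq j<R.
\]
The map $(z_1,\dots,z_{R-1})\mapsto f$ is an affine bijection of $\R^{R-1}$. Call a line segment \emph{legal} if, for each $j$, either $z_j$ is constant on it or $\dz{f_j}\leq5\kappa$ throughout it.

From a level vector, a legal segment takes $f$ to a nearest point of $\Z^{R-1}$. Now let $f\in\Z^{R-1}$ and $1\leq e<R$. Define
\[
\phi(j)=\frac{j(e-j)}{R-2}\quad(0\leq j\leq e),\qquad
\phi(j)=\frac{(j-e)(R-j)}{R-2}\quad(e\leq j\leq R).
\]
This function vanishes at $0$, $e$ and $R$. Its second difference is $1$ at $e$ and $-2/(R-2)$ elsewhere. Along the segment from $z$ to $z\pm\phi/\theta$, the coordinate $z_e$ is constant, $f_e$ changes by $\pm1$, and the other $f_j$ change by at most $\kappa$. So this segment is legal. A second legal segment restores the other $f_j$. Thus all points of $\Z^{R-1}$, and hence our two level vectors, are joined by paths made of legal segments.

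Subdivide such a path so that each $z_j$ varies by less than $1$ on each piece. At the subdivision points replace every $z_j$ by $\lfloor z_j\rfloor$. Consecutive integer vectors differ by at most $1$ in each coordinate, and only in coordinates that vary on the piece. Change these coordinates one at a time. Each intermediate vector $z$ is within $2$, in every coordinate, of the starting point of the piece. So whenever $z_j$ is changed, $\dz{f_j}\leq5\kappa+8\abs\theta\leq20\kappa$. Each change is therefore a transfer, which proves the claim.

\emph{E. Crossing $a^m$.} We show by induction on $\nu\geq0$ that $b^na^m$ belongs to the class described by the last residue $\nu Y$ and any level vector of sum $\nu$. For $\nu=0$, push the last particle to the right, move all pairs to a multiple of $p_3$ in $W$, and apply Step D.

For the induction step, take $k^*$ as in Step C. Consider the real vector $(u+c/\theta,u,\dots,u)$ of sum $\nu$, where $c\in\Z$. Since $\theta u=(\theta\nu-c)/R$, we can choose $c$ so that $\abs{\theta u-\theta k^*}\leq1/R\leq\kappa$. Round the partial sums down. This changes each entry by less than $1$, and gives an integer vector of sum $\nu$ with
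\[
\dz{\theta(k_{j+1}-k_j)}\leq2\kappa\quad(j<R),\qquad\dz{\theta(k^*-k_R)}\leq2\kappa.
\]
It is level and permits feeding. The result of feeding is a level vector of sum $\nu+1$, and Step D completes the induction.

The nonzero integers $X/g$, $Y/g$, $Z/g$ are pairwise coprime, and $g\mid m$. By the Chinese remainder theorem there are integers $\nu\geq0$ and $k$ with
\[
\nu Y\equiv m\pmod X,\qquad\nu X\equiv Rm\pmod Z,\qquad kX\equiv m\pmod Z.
\]
Put $k_2=\dots=k_R=k$ and $k_1=\nu-(R-1)k$. Then $k_jX\equiv m\pmod{p_3}$ for every $j$. In particular $((k_1-k)X,0)\in\Lambda$, so $\theta(k_1-k)\in\Z$ and the vector is level. These charges and the residue $\nu Y\equiv m\pmod{p_1}$ also describe the class of $a^mb^n$, as one sees by moving all the pairs of that word leftwards into $W$. Hence $b^na^m\sim a^mb^n$.

The two choices of $R$ give two values $n\leq6T$ with gcd $h$. So $[g,h]$ holds by Lemma \ref{l:walk}.

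\emph{F. Removing extra factors.} The number $g\vee p_i$ divides the $i$-th entry of $(X,Y,-Z)$, so it is at most $T$. For $i\neq j$, the number $p_i\wedge p_j$ divides two entries, and hence divides $g$. Thus $p^*\mid g$. The same holds for $h$ and the $q_i$, which proves the size bounds in the lemma.

From $[g,h]$ and the $i$-th brick, (R1) and (R3) give $[g\vee p_i,h\wedge q_i]$. Since $(g\vee p_i)\wedge(g\vee p_j)=g$, two of these statements give $[g,h\wedge(q_i\vee q_j)]$. Taking the gcd over $i<j$ gives $[g,q^*]$. The same argument with the coordinates interchanged gives $[p^*,q^*]$.
\end{proof}

The next lemma passes from three bricks to a general pattern.

\begin{lemma}\label{l:alt}
If $\E$ is unobstructed, then at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $[1,1]$;
\item every integer $n\geq T$ is a nonnegative integer combination of at most $1+\log_2H$ exponents of $\E$.
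\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A. Close bricks.} Suppose that two bricks, possibly equal, have $p\vee p'\leq T$ and $q\wedge q'\leq\sqrt H$. They give $[p\vee p',q\wedge q']$, and (a) follows from (R2) and Lemma \ref{l:finish}. So assume that this never happens. Then $p\vee p'\leq T$ implies $q\wedge q'>\sqrt H$, which implies $q\vee q'\leq T$. By the symmetry of $\E$,
\begin{equation}\label{e:close}
\text{the bricks are close}\iff p\wedge p'>\sqrt H\iff q\wedge q'>\sqrt H.
\end{equation}
Every brick is close to itself, so $H>1$. For a brick $\tau$, let $G(\tau)$ be the gcd of the second coordinates of all bricks close to $\tau$.

\emph{B. Some brick $\tau=(p,q)$ has $G(\tau)\leq\sqrt H$.} We argue as in Brauer's bound for the Frobenius number \cite{Brauer}. The exponents of $\E$ have gcd $1$. Choose exponents $q_0=q,q_1,\dots,q_r$ so that $g_j=q_0\wedge\dots\wedge q_j$ decreases strictly to $1$, using second coordinates of bricks close to $\tau$ until the value $G(\tau)$ is reached. The integers $e_j=g_{j-1}/g_j\geq2$ have product $q$, so $r\leq\log_2H$.

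Each $e_j$ is at most $\sqrt H$. In the first stage this follows from \eqref{e:close}, since $e_j$ divides $q/(q\wedge q_j)$. Afterwards $e_j\leq G(\tau)$. The function $(s-1)/\log s$ increases for $s>1$, so
\[
\sum_{j=1}^r(e_j-1)\leq\frac{\sqrt H-1}{\log\sqrt H}\,\log q\leq2\sqrt H.
\]
The sums $\sum_{j=1}^rc_jq_j$ with $0\leq c_j<e_j$ represent every residue modulo $q$, and they are at most $T$. Adding multiples of $q$ gives (b).

\emph{C. Every brick has $G(\tau)>\sqrt H$.} By \eqref{e:close}, closeness is now an equivalence relation. The second coordinates in each class have a common factor greater than $1$. By symmetry, so do the first coordinates.

Fix $\tau=(p,q)$ and a prime $\ell\mid G(\tau)$. The set $\E_\ell$ misses the class of $\tau$. By \eqref{e:unobs}, it meets at least two other classes. So for every $(p',q')\in\E_\ell$ there is $(p'',q'')\in\E_\ell$ such that Lemma \ref{l:three} applies to these two bricks and $\tau$. We obtain $[p^*,q^*]$ with
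\[
\ell\nmid q^*,\qquad p\vee p^*=p\vee(p'\wedge p'')\leq T.
\]
Combining this with $\tau$ gives $[p\vee p^*,q\wedge q^*]$, and hence $[p\vee p^*,q_\ell]$. As $(p',q')$ ranges over $\E_\ell$, the numbers $p\vee p^*$ have gcd $p$ by \eqref{e:unobs}. Thus $[p,q_\ell]$ holds. Taking the gcd over $\ell\mid G(\tau)$ gives $[p,h]$ with $h\leq q/G(\tau)<\sqrt H$. Now (a) follows from (R2) and Lemma \ref{l:finish}.
\end{proof}

The third lemma serves the lower bound.

\begin{lemma}\label{l:chain}
Let $\E=\{(p,p):p\in F\}$, and let $\Gamma$ be the set of nonnegative integer combinations of elements of $F$. Suppose that $n\notin\Gamma$ and that each element of $\Gamma\cap[0,n]$ has only one such representation. Then $\Gamma_n\subset\Gamma$.
\end{lemma}

\begin{proof}
Draw words as lattice paths, with $a$ a step east and $b$ a step north. An exchange replaces two sides of a $p\times p$ square by the other two.

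Let a run of the letter $x$ be followed, at a corner, by a run of the letter $y$. A \emph{cut of type $p\in F$} at this corner selects a factor $x^{ip}y^{jp}$ around it, where $i,j\geq1$ and both powers are strictly shorter than their runs. It replaces the factor by a rearrangement of the $i+j$ pieces $x^p$, $y^p$ that begins with $y$ and ends with $x$. The old and new subpaths meet only at their endpoints. The two runs are shortened but survive. All runs and corners that the cut creates, including those two endpoints, are given type $p$.

A \emph{chain} is a sequence $w_0=a^nb^n,w_1,\dots,w_k$ obtained by cuts, in which no cut is made at a corner of its own type. The corner of $w_0$ has no type. The first run of $w_k$ has length $n-\gamma$ with $\gamma\in\Gamma$. It therefore suffices to show that an exchange turns the last word of a chain into the last word of a chain. We use the following observation.
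\begin{itemize}
\item[($\dagger$)] In a word of a chain, a run of length $p\in F$ has never been shortened, and both of its ends are corners of type $p$.
\end{itemize}
Indeed, the two original runs have lengths in $n-\Gamma$, and this set misses $F$. A run created with type $p'$ has length $cp'-\gamma$, where $cp'\leq n$ and $\gamma\in\Gamma$ is the total amount cut off. The first cut to shorten it has a type different from $p'$. By uniqueness of representation, $cp'=\gamma+p$ forces $\gamma=0$ and $p=p'$.

Consider an exchange with the brick $(p,p)$ at a corner $o$ of $w_k$. Let $\pi$ be the subpath that it replaces, endpoints included. If $o$ is not of type $p$, then both runs at $o$ are longer than $p$ by ($\dagger$). The exchange is then a cut, and it extends the chain.

Suppose that $o$ has type $p$ and was created by the $t$-th cut. The runs at $o$ only shrink afterwards, so $\pi$ lies on each of $w_t,\dots,w_k$. We claim that the subpath removed by a later cut, say the $s$-th, is disjoint from $\pi$. Its interior is not on $w_s$, and so misses $\pi$. Each of its endpoints is a new corner of $w_s$, different from $o$. If such a point lay on $\pi$, it would be an endpoint of $\pi$. The run joining it to $o$ would then have length $p$ and would just have been shortened, contrary to ($\dagger$). This proves the claim.

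Perform the exchange at $\pi$ in each of $w_t,\dots,w_k$, obtaining $w'_t,\dots,w'_k$. Consider $w'_t$. Either $\pi$ lies in the subpath inserted by the $t$-th cut, or it uses $p$ letters of one of the runs shortened by that cut. Such a run is longer than $p$ by ($\dagger$). In both cases $w'_t$ arises from $w_{t-1}$ by rearranging pieces $x^p$, $y^p$ that lie strictly inside the same two runs. So $w'_t$ either equals $w_{t-1}$, or arises from it by a cut of type $p$ at the same corner as before. Corners off $\pi$ keep their types. By the claim, the later cuts can be made unchanged, and they produce $w'_{t+1},\dots,w'_k$. Thus $w'_k$ is the last word of a chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Let $\ell,\ell'$ be obstructing primes. Let $O_\alpha$ be the plane rotation through $\alpha$, and let $S=\operatorname{diag}(s,1)$. Put
\[
A_1=\tfrac12O_{\pi/\ell},\qquad A_2=\tfrac12SO_{\pi/\ell'}S^{-1},\qquad A_i=0\quad(i>2).
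\]
These matrices are Schur stable. They satisfy $\E$, because $A_1^\ell$ and $A_2^{\ell'}$ are scalar. Given $\delta$, choose $n\geq\delta$ with $n\equiv1\pmod{2\ell\ell'}$. Then
\[
\operatorname{tr}(A_1^nA_2^n)=4^{-n}\Bigl(2\cos\frac\pi\ell\cos\frac\pi{\ell'}-\bigl(s+s^{-1}\bigr)\sin\frac\pi\ell\sin\frac\pi{\ell'}\Bigr),
\]
which is less than $-2$ for large $s$. So the signal that alternates between the two subsystems every $n$ steps is destabilizing.

(ii) Call $A_i^n$ a \emph{block} if $n\geq\delta$. Every transition matrix of a signal in $\Sd$ from time $0$ is a product of blocks and at most one further power. Schur stability gives $\norm{A_i^n}\leq cr^n$ with $r<1$. To prove GUES, it is thus enough to rewrite each product of blocks as a product of a bounded number of powers with the same total exponent.

If all blocks commute, then $N$ powers suffice. By \eqref{e:crude}, this gives $\delta_N(\E)\leq216H^2$. It also settles case (a) of Lemma \ref{l:alt}.

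In case (b), put $J=H(1+\log_2H)$ and take $\delta\geq\max\{T,\,216H,\,N(J+1)\}$. If $(p,q)\in\E$, then all but fewer than $p$ factors of $A_i^m$ can be moved to the right of any power of $A_j^q$. By (b), all but at most $J$ factors of $A_i^m$ can be moved to the right of any block. In a product of $d$ blocks, some index $i$ occurs at least $d/N$ times. Sweep from left to right, collecting the factors $A_i$ and losing at most $J$ of them at each other block. At least $d\delta/N-dJ\geq d$ of them reach the right end. Hence
\begin{equation}\label{e:sweep}
\text{a product of $d$ blocks equals $MA_i^d$, for some matrix $M$ and one of its indices $i$.}
\end{equation}

Let $\Pi_i$ be the projection onto the range of $A_i^d$ along its kernel, and put $B_i=A_i\Pi_i$. Both $\Pi_i$ and $B_i$ are linear combinations of arbitrarily high powers of $A_i$. By \eqref{e:crude}, all of these matrices commute with one another and with every block. So $\R^d$ is a direct sum of subspaces $\mathcal V$, invariant under all blocks, on which each $\Pi_i$ is zero or the identity.

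Fix $\mathcal V$, and let $\mathcal I$ be the set of $i$ with $\Pi_i\mathcal V=0$. A block $A_i^n$ with $i\notin\mathcal I$ acts on $\mathcal V$ as $B_i^n$, and so commutes there with all blocks. For $i\in\mathcal I$ we have $A_i^d\mathcal V=0$. By \eqref{e:sweep}, any product of $d$ blocks with indices in $\mathcal I$ vanishes on $\mathcal V$. Therefore each product of blocks acts on $\mathcal V$ either as zero, or as a product of fewer than $N+d$ powers with the same total exponent. This proves GUES over $\Sd$, and (ii) follows.

(iii) We have $h\equiv1\pmod k$ and $h+1\equiv2\pmod{k-1}$, and $k-1$ is odd. So $h$, $h+1$, $h+k$ are pairwise coprime. Two primes can divide at most two of them, so $\E$ is unobstructed.

Let $n=(k-1)h-1$. A combination $c_1h+c_2(h+1)+c_3(h+k)\leq n$ has $c_1+c_2+c_3\leq k-2$. Hence $c_2<k$ and $c_2+c_3k\leq k(k-2)<h-1$. Division by $h$ and then by $k$ recovers the coefficients, so the representation is unique. No such combination equals $n$, since $n\equiv h-1\pmod h$. By Lemma \ref{l:chain}, $\Gamma_n+\Gamma_n\subset\Gamma$ does not contain $n$. Lemma \ref{l:wall} gives $\delta_N(\E)>n$.

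For the final assertion of the theorem, combine (ii) with (iii) for the largest even $k$ such that $k^2+1\leq H$.
\end{proof}

In \cite{Kundu,KC} the two exponents range independently over one set. For all patterns of this form the certified dwell time can be found exactly, and it does not depend on $N$.

\begin{theorem}\label{t:product}
For every finite nonempty $F\subset\N$ and every $N\geq2$,
\[
\delta_N(F\times F)=\min\{\delta\in\N:\ n\in\widehat F\text{ for all }n\geq\delta\},
\]
where $\min\emptyset=\infty$. This number is at most $2\max F$ if $\gcd F=1$, and is infinite otherwise. For $F=\{\delta,\delta+1\}$ it equals $\delta$.
\end{theorem}

\begin{proof}
Applying Lemma \ref{l:walk} to each letter in turn shows that $a^m$ and $b^n$ commute for all $m,n\in\widehat F$. So if $\widehat F$ contains every $n\geq\delta$, then all blocks commute and $\delta_N(F\times F)\leq\delta$.

Conversely, let $n\notin\widehat F$. An exchange changes the number of letters before the first $b$ by $0$ or $\pm p$, with $p\in F$. So for $\gamma\in\Gamma_n$ there is a walk in $[0,n]$ from $n$ to $n-\gamma$. By reflection, there is also one from $0$ to $\gamma$. If $n=\gamma+\gamma'$ with $\gamma,\gamma'\in\Gamma_n$, two such walks would join $0$ to $n$. Hence Lemma \ref{l:wall} applies, and $\delta_N(F\times F)>n$.

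The second assertion follows from Lemma \ref{l:walk} and the fact that $\gcd F$ divides every element of $\widehat F$. Finally let $F=\{\delta,\delta+1\}$. No $n<\delta$ is in $\widehat F$. For $n\geq\delta$, alternate the steps $\delta+1$ and $-\delta$ until $n-\delta$ is reached, and then take the step $\delta$.
\end{proof}

As in \cite{ABL}, the commutators need not vanish exactly.

\begin{corollary}\label{c:robust}
Let $\delta\geq\delta_N(\E)$. For every dimension $d$, every $M>0$ and every $r\in(0,1)$ there is $\varepsilon>0$ with the following property. If all $A_i$ have norm at most $M$ and spectral radius at most $r$, and $\norm{E_{ij}^{p,q}}\leq\varepsilon$ for all $i,j\in\P$ and $(p,q)\in\E$, then \eqref{e:swsys} is GUES over $\Sd$.
\end{corollary}

\begin{proof}
Every block is a product of matrices $A_i^n$ with $\delta\leq n<2\delta$, and every product of these matrices is realized by a signal in $\Sd$. So GUES holds exactly when, for some $k$, all products of $k$ of them have norm less than $1$. This is an open condition on the family. The families that obey the bounds $M$ and $r$ and are not GUES thus form a compact set. The continuous function $\max\norm{E_{ij}^{p,q}}$ has no zero on this set, and so is bounded away from zero there.
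\end{proof}

\begin{rem}
Let $\E$ be unobstructed. The matrices $B_i$ in the proof of Theorem \ref{t:main} commute, and $A_i^n=B_i^n$ for $n\geq d$. So in dimension $d$ the dwell time $d$ always suffices, and our lower bounds need dimensions that grow with the dwell time. Likewise, invertible matrices that satisfy $\E$ exactly must commute; compare the theorems on coprime powers in \cite{AK}. Invertibility does not help in Corollary \ref{c:robust}, however. The instability in Lemma \ref{l:wall} survives small perturbations. Hence the lower bounds of Theorems \ref{t:main}(iii) and \ref{t:product} apply also to invertible families with bounded norms, a fixed stability margin and arbitrarily small commutators.
\end{rem}

\begin{example}
For $F=\{3,5\}$ we have $\widehat F=\{3,5,6,7,\dots\}$, so the certified dwell time is $5$. The number $7$ is not a sum of threes and fives, but it is reached by the walk $0,5,2,7$.

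By Theorem \ref{t:main} with $k=10$, the commutators $E_{ij}^{91,91}$, $E_{ij}^{92,92}$, $E_{ij}^{101,101}$ certify a finite dwell time, which is at least $819$. If $E_{ij}^{91,92}$ is added to the list, then the dwell time $91$ suffices by Theorem \ref{t:product}.
\end{example}

\begin{example}\label{ex:kundu}
Let $N=3$, $\delta=2$, $0<c<1$, $s>c^{-6}$, and
\[
A_1=c\pmat{0&-1\\1&0},\qquad A_2=c\pmat{0&-s\\s^{-1}&0},\qquad A_3=0.
\]
Then $A_1^2=A_2^2=-c^2I$. In the notation of \cite{Kundu} we have $m=2$, $\rho=c^2$, $K_1=K_2=1$ and $K_3=m-K_1\delta=0$. The only commutator bound with a nonzero coefficient in \cite[Theorem 1]{Kundu} is therefore $\varepsilon_{2,2}=0$, and the hypotheses of that theorem hold. Yet $A_1^3A_2^3=-c^6\operatorname{diag}(s^{-1},s)$ has spectral radius greater than $1$, so the system is not GUES over $\mathcal S_2$. Taking $c$ and $s$ near $1$ makes the other three commutators as small as we please. For these parameters the condition tests only the pattern $\{(2,2)\}$, which is obstructed.
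\end{example}

\section{Conclusion}\label{s:concln}

We have shown that a list of commutators of powers, imposed on all pairs of subsystems, certifies some minimum dwell time exactly when no two primes obstruct it. For a fixed number of subsystems the worst such dwell time has order $H^{3/2}$, and for product patterns we have its exact value. Several questions remain. Our bounds determine the worst order as long as $N=O(\sqrt H/\log H)$; for larger $N$ they only place it between $H^{3/2}$ and $H^2$. We know no algorithm that computes $\delta_N(\E)$ for a general pattern. Finally, the tolerance in Corollary \ref{c:robust} comes from compactness, and an explicit value for general patterns would be useful.

\end{document}
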